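\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}

\begin{document}
\title{A Short Derivation of the Capacity of the Binary State Symmetric
Channel with and without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the capacity formulae of Kourtellaris and
Charalambous for the Binary State Symmetric Channel
$BSSC(\alpha,\beta)$, with the initial state known at both ends. Their
main theorem, the feedback capacity under a transmission cost, follows
for all parameters and every block length from counting how often the
output repeats. When there is no cost, the feedback capacity is reached
without feedback by a symmetric Markov chain passed through a memoryless
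binary symmetric channel. The proof consists of three conditional
expectations and the mean value theorem. For $\alpha+\beta\neq1$ we also
determine the costs at which feedback increases capacity, and we show
that, if moreover $\alpha\neq\beta$, no time-invariant symmetric first
order Markov input achieves the unconstrained capacity. These last two
results correct claims of the original paper.
\end{abstract}

\section{Introduction}
Feedback leaves the capacity of a Discrete Memoryless Channel (DMC)
unchanged \cite{shannon}. Once the channel has memory, the capacities
with and without feedback are limits of optimization problems of growing
dimension, and few of these limits are known in closed form.

A tractable class is that of Unit Memory Channels (UMCs), whose output
depends only on the present input and the preceding output. Their
feedback capacity was studied by Chen and Berger \cite{cb}, and later in
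\cite{nost,poset}. Kourtellaris and Charalambous \cite{kc} considered a
binary UMC, the Binary State Symmetric Channel (BSSC). Their main theorem
\cite[Theorem~1]{kc} gives its feedback capacity under a transmission
cost, with the optimal input and output distributions. The derivation
extends the single letter reduction of \cite{cb} to costs and then
maximizes over stationary output chains. A derivation by dynamic
programming is given in \cite{kct}.

Permuter, Asnani and Weissman \cite{paw} treated the same channel,
without cost, under the name POST$(a,b)$. They obtained the feedback
capacity by a short reduction to a DMC \cite[Lemmas~4 and~9]{paw}. They
also proved the harder fact that feedback does not increase capacity, by
reproducing the optimal output process without feedback. To do so they
invert the $2^n\times2^n$ channel matrix recursively and show that the
resulting input is nonnegative. This leads to a condition on seven
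intervals \cite[Lemma~10]{paw}, which must then be checked for all
parameters. Zhang, Chen and Wang \cite{zcw} recently applied the same
inversion to a class of approximately memoryless UMCs.

This paper derives these results on the BSSC directly.
\begin{itemize}
\item[1)] The main theorem of \cite{kc} is read off from one identity,
which gives the converse, the achievability and the uniqueness of the
optimal output together (Theorem~\ref{th1}). No single letter reduction,
stationarity, concavity or maximization is needed.
\item[2)] Without feedback and cost, we write down an optimal input that
is a probability distribution by construction (Theorem~\ref{th3}). The
matrix inversion and the nonnegativity analysis both disappear.
\end{itemize}
The second simplification is the larger one, since the feedback argument
of \cite{paw} is already short.

Two further assertions of \cite{kc} are false in general: that feedback
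does not help under a cost constraint, and that a symmetric first order
Markov input achieves capacity. Theorems~\ref{th4} and~\ref{th5} give
corrected statements. They are not used in the proofs of
Theorems~\ref{th1}--\ref{th3}.

Several ideas are borrowed. The identity of Theorem~\ref{th1} is an
instance of the classical comparison with a test output distribution
\cite{topsoe}, which was used for a converse on a POST channel in
\cite{dual}. The plan of reproducing the optimal output is from
\cite{paw}. Making an output Markov by keeping a posterior distribution
invariant is the intertwining idea of Rogers and Pitman \cite{rp}, and is
related to the BCJR-invariant inputs of \cite{spp}. To our knowledge, the
input of Theorem~\ref{th3} and the mean value argument that produces it
are new.

\section{Problem Formulation}
We write a bit $x$ as $(-1)^x$, so both alphabets are $\{+1,-1\}$. The
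inputs are $A^n=(A_1,\dots,A_n)$ and the outputs are
$B^n=(B_0,\dots,B_n)$. The initial state $B_0$ has an arbitrary
distribution and is known to the encoder and the decoder. Logarithms are
to base $2$, $h$ is the binary entropy function, and $D$ is relative
entropy.

\begin{definition}[Inputs with and without feedback]
An input with feedback is a sequence of conditional distributions
$P(a_i|a^{i-1},b^{i-1})$, $1\le i\le n$. It is an input without feedback
if these depend on $b^{i-1}$ only through $b_0$.
\end{definition}

\begin{definition}[Transmission cost]
The cost of an input is $\frac1n\sum_{i=1}^n\Pr\{A_i=B_{i-1}\}$.
\end{definition}

The directed information is
\[
I_n=I(A^n\to B^n)=\sum_{i=1}^n I(A^i;B_i|B^{i-1}).
\]
Let $C_n^{fb}(\kappa)$ and $C_n^{nfb}(\kappa)$ be the suprema of $I_n/n$
over inputs of cost exactly $\kappa$, with and without feedback
($\sup\emptyset=-\infty$). We write $C_n^{fb}$ and $C_n^{nfb}$ when the
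cost is unconstrained. As in \cite{kc}, the capacities are the limits of
these quantities as $n\to\infty$, and are denoted by dropping the index
$n$.

\subsection{Unit Memory Channels}
In a UMC, $B_i$ is drawn from a fixed kernel $W(\cdot|A_i,B_{i-1})$,
given everything generated before it. Hence
\begin{equation}\label{di}
I_n=H(B^n|B_0)-\sum_{i=1}^n H(B_i|A_i,B_{i-1}).
\end{equation}
Without feedback, $P(b^n|a^n,b_0)=\prod_iW(b_i|a_i,b_{i-1})$, and so
$I_n=I(A^n;B^n|B_0)$.

\subsection{The Binary State Symmetric Channel}
Let $\alpha,\beta\in[0,1]$. The $BSSC(\alpha,\beta)$ is in \emph{state
zero} at time $i$ if $A_i=B_{i-1}$, and in \emph{state one} otherwise. It
delivers $B_i=A_i$ with probability $\alpha$ in state zero and $\beta$ in
state one. The cost is thus the expected fraction of time spent in state
zero.

Call the event $B_i=B_{i-1}$ a \emph{repeat}. It has probability $\alpha$
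in state zero and $1-\beta$ in state one. For $\kappa\in[0,1]$ put
\begin{align*}
\lambda&=\alpha\kappa+(1-\beta)(1-\kappa),\\
F(\kappa)&=h(\lambda)-\kappa h(\alpha)-(1-\kappa)h(\beta).
\end{align*}
Let $Q_\lambda$ be the distribution of the Markov chain that starts from
$B_0$ and repeats with probability $\lambda$ at each step.

\section{Capacity of the BSSC with Feedback}

\subsection{With Transmission Cost}
The cost fixes both the entropy of the noise and the mean number of
repeats. The main theorem of \cite{kc} needs nothing more.

\begin{theorem}[Feedback capacity with cost]\label{th1}
Let $\alpha,\beta,\kappa\in[0,1]$ and $n\ge1$. Every input of cost
$\kappa$ satisfies
\begin{equation}\label{id}
I_n=nF(\kappa)-D(P_{B^n}\|Q_\lambda).
\end{equation}
Moreover, $C^{fb}(\kappa)=C^{fb}_n(\kappa)=F(\kappa)$, and an input of
cost $\kappa$ is optimal if and only if its output distribution is
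$Q_\lambda$. An optimal input and its output have the transition matrices
\begin{align}
P^*_{A_i|B_{i-1}}&=
\begin{bmatrix}\kappa&1-\kappa\\1-\kappa&\kappa\end{bmatrix},
\label{optin}\\
P^*_{B_i|B_{i-1}}&=
\begin{bmatrix}\lambda&1-\lambda\\1-\lambda&\lambda\end{bmatrix}.
\label{optout}
\end{align}
\end{theorem}

\begin{proof}
State zero is used $n\kappa$ times on average. Therefore the sum in
\eqref{di} equals $n\kappa h(\alpha)+n(1-\kappa)h(\beta)$, and the number
$R$ of repeats has mean $n\lambda$. Since
$Q_\lambda(B^n|B_0)=\lambda^R(1-\lambda)^{n-R}$,
\begin{align*}
H(B^n|B_0)+D(P_{B^n}\|Q_\lambda)&=-\E\log Q_\lambda(B^n|B_0)\\
&=nh(\lambda).
\end{align*}
(If $\lambda\in\{0,1\}$, then $R=n\lambda$ almost surely and every term
is zero.) This proves \eqref{id}. The divergence is nonnegative and
vanishes exactly when $P_{B^n}=Q_\lambda$. The input \eqref{optin}
selects state zero with probability $\kappa$ whatever the past, so it has
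cost $\kappa$ and output $Q_\lambda$.
\end{proof}

If $B_0$ is uniform, then under \eqref{optin} the process is stationary
and every $B_i$ is uniform. Together with the case $n=1$, which allows
any distribution of $B_0$, this also gives the single letter form stated
in \cite{kc}: the maximum of $I(A_i;B_i|B_{i-1})$ at cost $\kappa$ is
$F(\kappa)$.

\subsection{Without Transmission Cost}
Put $\delta=\alpha+\beta-1$. If $\delta=0$, then $F\equiv0$ and every
input has $I_n=0$. \emph{From now on we assume $\delta\ne0$.}

\begin{theorem}[Feedback capacity without cost]\label{th2}
For $\delta\neq0$ and every $n$, $C^{fb}=C_n^{fb}=F(\kappa^*)$, where
\[
\lambda^*=\frac1{1+2^{(h(\alpha)-h(\beta))/\delta}},\qquad
\kappa^*=\frac{\lambda^*+\beta-1}{\delta}.
\]
It is achieved by \eqref{optin} and \eqref{optout} with $\kappa=\kappa^*$
and $\lambda=\lambda^*$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th1} it remains to maximize $F$. Since
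$\lambda=1-\beta+\delta\kappa$, the function $F$ is strictly concave, and
$F(0)=F(1)=0$. Its maximizer is therefore the interior point where
$F'=0$, that is,
\begin{equation}\label{foc}
\delta\,h'(\lambda^*)=h(\alpha)-h(\beta).
\end{equation}
Solving with $h'(x)=\log\frac{1-x}{x}$ gives the stated values.
\end{proof}

\begin{remark}
By concavity, the capacity over inputs of cost at most $\kappa$ is
$F(\min\{\kappa,\kappa^*\})$. Also, if $0<\kappa<1$ and an input has any
cost $\kappa'$, then $\E R=n\lambda+n\delta(\kappa'-\kappa)$, and the
proof of Theorem~\ref{th1} gives
\begin{equation}\label{tangent}
I_n=nF(\kappa)+nF'(\kappa)(\kappa'-\kappa)-D(P_{B^n}\|Q_\lambda).
\end{equation}
The middle term vanishes at $\kappa=\kappa^*$.
\end{remark}

\section{Capacity of the BSSC without Feedback}
In view of \eqref{id}, the task is to produce the output $Q_\lambda$
without feedback. Put
\[
\eta=\alpha-\beta,\quad k=2\kappa-1,\quad
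\ell=2\lambda-1=\delta k+\eta .
\]
Since $\delta+\eta=2\alpha-1$ and $\delta-\eta=2\beta-1$, the channel is
described by the linear relation
\begin{equation}\label{lin}
\E[B_i\,|\,A^i,B^{i-1}]=\delta A_i+\eta B_{i-1}.
\end{equation}
The same two identities give $|\delta|+|\eta|\le1$, hence
$1-\eta\ell\ge|\delta|>0$.

The encoder will keep a private sign $U_i$ in place of the output that it
cannot see. Given the past and $U_{i-1}=u$, it draws $(A_i,U_i)=(a,v)$
with probability
\begin{equation}\label{kernel}
K(a,v|u)=\tfrac14\,(1+\ell\,uv+p\,ua+r\,va).
\end{equation}
Under $K$, the means of $U_i$, $A_i$ and $U_iA_i$ are $\ell u$, $pu$ and
$r$.

\begin{lemma}\label{lem}
Let $\delta\neq0$ and $\kappa\in[0,1]$. Suppose that the real numbers
$p,r$ make $K$ nonnegative and satisfy
\begin{equation}\label{match}
\delta^2pr=(\ell-\eta)(1-\eta\ell).
\end{equation}
Put $\mu=\delta r/(1-\eta\ell)$ and draw $U_0$ with
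$\E[U_0|B_0]=\mu B_0$. The resulting input without feedback has output
$Q_\lambda$, cost $\kappa$, and $I_n=nF(\kappa)$.
\end{lemma}

\begin{proof}
We have $|\mu|\le|r|\le1$, so $U_0$ exists. Assume inductively that
$\E[U_{i-1}|B^{i-1}]=\mu B_{i-1}$. Relation \eqref{lin} remains true when
we also condition on $U_0,\dots,U_i$. Hence
\begin{align*}
\E[B_i\,|\,B^{i-1}]&=(\delta p\mu+\eta)B_{i-1}=\ell B_{i-1},\\
\E[U_i\,|\,B^{i-1}]&=\ell\mu B_{i-1},\\
\E[U_iB_i\,|\,B^{i-1}]&=\delta r+\eta\ell\mu=\mu .
\end{align*}
So, given $B^{i-1}$, the variable $U_i-\mu B_i$ is orthogonal to $1$ and
to $B_i$. These span all functions of $B_i$, so $\E[U_i|B^i]=\mu B_i$,
and the induction continues.

The first of the three lines says that the output is $Q_\lambda$. As
$\delta\ne0$, the mean number of repeats determines the cost, which is
therefore $\kappa$. Now apply \eqref{id}.
\end{proof}

\subsection{Without Transmission Cost}

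\begin{theorem}[Capacity without feedback or cost]\label{th3}
For $\delta\neq0$ and every $n$, $C_n^{nfb}=C_n^{fb}=F(\kappa^*)$. More
precisely, at $\kappa=\kappa^*$ there is $s\in(0,1)$ with
\begin{equation}\label{key}
(\ell-\eta)(1-\eta\ell)=s^2\delta^2\ell .
\end{equation}
An optimal input is obtained by passing a symmetric Markov chain $(U_i)$
with repeat probability $\lambda^*$ through a memoryless binary symmetric
channel with crossover probability $(1-s)/2$. The chain is started with
$\E[U_0|B_0]=\delta sB_0/(1-\eta\ell)$.
\end{theorem}

\begin{proof}
The function
\[
s\mapsto h\Big(\frac{1+\eta+s\delta}2\Big)
-h\Big(\frac{1+\eta-s\delta}2\Big)
\]
is continuous on $[0,1]$ and differentiable on $(0,1)$. It equals $0$ at
$s=0$ and $h(\alpha)-h(\beta)$ at $s=1$. By the mean value theorem and
\eqref{foc}, some $s\in(0,1)$ satisfies
\[
2h'(\lambda^*)=h'\Big(\frac{1+\eta+s\delta}2\Big)
+h'\Big(\frac{1+\eta-s\delta}2\Big).
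\]
Exponentiating gives
\[
\frac{(1-\ell)^2}{(1+\ell)^2}
=\frac{(1-\eta)^2-s^2\delta^2}{(1+\eta)^2-s^2\delta^2},
\]
and clearing denominators gives \eqref{key}. Thus $p=s\ell$ and $r=s$
satisfy \eqref{match}. For these values
\[
K(a,v|u)=\frac{1+\ell uv}2\cdot\frac{1+sva}2,
\]
which is the input described in the statement. By Lemma~\ref{lem} it
attains the upper bound $nF(\kappa^*)$ of Theorem~\ref{th2}.
\end{proof}

For example, $\alpha=1$ and $\beta=1/2$ give $\lambda^*=4/5$ and
$s^2=7/15$.

\begin{remark}
The encoder need not know $B_0$. Taking $U_0$ uniform and independent of
$B_0$ makes the input stationary, and multiplies the probability of any
event by at most $1/(1-|\mu|)\le1/(1-s)$. By \eqref{tangent}, this lowers
$I_n$ by at most $\log\frac1{1-s}$, for every $n$.
\end{remark}

\subsection{With Transmission Cost}
It is asserted in \cite[Theorem~3(c)]{kc} that the two capacities also
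agree under a cost constraint. This holds exactly on the following set of
costs.

\begin{theorem}[Costs at which feedback helps]\label{th4}
Let $\delta\neq0$, $\kappa\in[0,1]$ and
$\Delta=(\ell-\eta)(1-\eta\ell)/\delta^2$. If
\begin{equation}\label{range}
-(1-\lambda)^2\le\Delta\le\lambda^2,
\end{equation}
then $C_n^{nfb}(\kappa)=F(\kappa)$ for every $n$. Otherwise
$\limsup_nC_n^{nfb}(\kappa)<F(\kappa)$.
\end{theorem}

\begin{proof}
The kernel \eqref{kernel} is nonnegative if and only if
$|p+r|\le2\lambda$ and $|p-r|\le2(1-\lambda)$. Under \eqref{range}, apply
Lemma~\ref{lem} with $p=r=\sqrt\Delta$ if $\Delta\ge0$, and with
$p=-r=\sqrt{-\Delta}$ otherwise.

Conversely, suppose that $\limsup_nC_n^{nfb}(\kappa)=F(\kappa)$. We
deduce \eqref{range} in three steps.

\emph{Step 1: $Q_\lambda$ can be produced exactly.} Fix the initial
state, and let $d_m$ be the minimum of $D(P_{B^m}\|Q_\lambda)$ over all
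inputs of length $m$ without feedback. It is attained, by compactness and
lower semicontinuity, and by symmetry it is the same for both initial
states. For an input without feedback, given $B^j$, the next $m$ outputs
are again produced by an input without feedback, from the state $B_j$.
The chain rule therefore gives
$D(P_{B^n}\|Q_\lambda)\ge\lfloor n/m\rfloor d_m$ for $n\geq m$, and
\eqref{id} forces $d_m=0$. So for every length and every initial state
$b$, some distribution $P_b$ on input words has output
$Q_\lambda(\cdot|b)$.

\emph{Step 2: a recursion for $P_b$, as in \cite{paw}.} Let $\nu$ be a
signed measure on input words. The part of its output from state $b$ that
has $B_1=b'$ is the output, from state $b'$, of the measure
$w\mapsto\sum_aW(b'|a,b)\nu(aw)$. The matrix $W(\cdot|\cdot,b)$ has
determinant $\delta\neq0$, so by induction on the length, $\nu$ is
determined by its output. Applying both facts to $P_b$ gives
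\[
\sum_a\big(1+b'(\delta a+\eta b)\big)P_b(aw)=(1+\ell bb')P_{b'}(w).
\]
Put $x=P_++P_-$ and $y=P_+-P_-$. Multiplying by $1$, $b$, $b'$, $bb'$ in
turn and summing over $b,b'$ yields
\begin{align*}
\textstyle\sum_a x(aw)&=x(w),&\textstyle\sum_a y(aw)&=\ell y(w),\\
\textstyle\sum_a a\,x(aw)&=c\,y(w),&\textstyle\sum_a a\,y(aw)&=k\,x(w),
\end{align*}
where $c=(1-\eta\ell)/\delta$, so that $ck=\Delta$. Thus prefixing $+1$
to a word multiplies $(x,y)^T$ by $M$, and prefixing $-1$ multiplies it
by $JMJ$, where
\[
M=\frac12\begin{bmatrix}1&c\\k&\ell\end{bmatrix},\qquad
J=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]

\emph{Step 3: two test words.} The empty word has $(x,y)=(2,0)$. Hence
the constant and the alternating word of length $m$ that begin with $+1$
have $x=2(M^m)_{11}$ and $x=2((MJ)^m)_{11}$. Both values are nonnegative
for every $m$. If either matrix had eigenvalues $te^{\pm i\theta}$ with
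$t>0$ and $0<\theta<\pi$, its sequence would be a nonzero multiple of
$t^m\cos(m\theta+\varphi)$ for some $\varphi$, which takes both signs. So
$M$ and $MJ$ have real eigenvalues. Their characteristic polynomials have
discriminants $(1-\lambda)^2+\Delta$ and $\lambda^2-\Delta$, and
\eqref{range} follows.
\end{proof}

\begin{remark}
For $0<\kappa\le\kappa^*$, Theorem~\ref{th4} also holds over inputs of
cost at most $\kappa$. Indeed, \eqref{tangent} then gives
$I_n\le nF(\kappa)-D(P_{B^n}\|Q_\lambda)$, which is all that Step~1
needs.
\end{remark}

Consider the example $\alpha=0.92$, $\beta=0.79$ of \cite{kc}, for which
$\kappa^*\approx0.524$. At $\kappa=0.71$ we have $\Delta\approx0.559$ and
$\lambda^2\approx0.510$. At $\kappa=0.3$ we have $\Delta\approx-0.575$
and $(1-\lambda)^2\approx0.333$. Feedback strictly increases capacity at
both costs.

\subsection{First Order Markov Inputs}
A time-invariant symmetric first order Markov input is one with
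$\E[A_{i+1}|A^i,B^i]=\rho A_i$ for a fixed $\rho\in[-1,1]$. The
transition matrix proposed in \cite[Theorem~3]{kc} corresponds to
$\rho=k/(\delta+\eta k)$. When it is stochastic, it does reproduce the
optimal one step distributions, as stated there. By Theorem~\ref{th1},
however, optimality depends on the distribution of the whole output
sequence.

\begin{theorem}[Symmetric Markov inputs]\label{th5}
Let $\delta\ne0$.

{\bf (a)} Suppose that $\rho\in[-1,1]$ satisfies $\rho(\delta+\eta k)=k$,
that $B_0$ is uniform, and that $\E[A_1|B_0]=kB_0$. Then every $B_i$ is
uniform, the one step distributions are \eqref{optin} and \eqref{optout},
and $I(A_i;B_i|B_{i-1})=F(\kappa)$. Such a $\rho$ exists at
$\kappa=\kappa^*$.

{\bf (b)} If $\alpha\ne\beta$, every time-invariant symmetric first order
Markov input has $\limsup_nI_n/n<F(\kappa^*)$.
\end{theorem}

\begin{proof}
By \eqref{lin}, any such input satisfies
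\begin{align}
\E[A_{i+1}B_i]&=\rho\,(\delta+\eta\,\E[A_iB_{i-1}]),\label{m1}\\
\E[A_{i+1}B_{i-1}]&=\rho\,\E[A_iB_{i-1}].\label{m2}
\end{align}

(a) By symmetry under a global change of sign, every $A_i$ and $B_i$ is
uniform. By \eqref{m1} and induction, $\E[A_iB_{i-1}]=k$. So
$(B_{i-1},A_i,B_i)$ is distributed as under \eqref{optin}. At $\kappa^*$,
\eqref{key} gives $k=s^2\delta\ell/(1-\eta\ell)$, and the equation for
$\rho$ has the unique solution
\begin{equation}\label{rho}
\rho=\frac{s^2\ell}{s^2+(1-s^2)(1-\eta\ell)}.
\end{equation}
The denominator exceeds $s^2$, so $|\rho|\le|\ell|\le1$.

(b) Take $k$ and $\ell$ at $\kappa^*$. Since $\eta\ne0$, \eqref{key}
shows that $\ell\ne0$ and then that $k\ne0$. Suppose that
$I_n/n\to F(\kappa^*)$ along a subsequence. By \eqref{tangent},
$D(P_{B^n}\|Q_{\lambda^*})/n\to0$ along it. By the chain rule and
Pinsker's inequality, the mean square of
\[
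\E[B_i|B^{i-1}]-\ell B_{i-1}
=\delta\big(\E[A_i|B^{i-1}]-kB_{i-1}\big),
\]
averaged over $i\le n$, tends to zero. Hence the time averages of
$\E[A_iB_{i-1}]$, $\E[B_iB_{i-1}]$ and $\E[A_{i+1}B_{i-1}]$ tend to $k$,
$\ell$ and $k\ell$. Now \eqref{m2} gives $\rho=\ell$. But \eqref{m1}
gives \eqref{rho}, and so $|\rho|<|\ell|$, a contradiction.
\end{proof}

\section{Conclusions}
At a given cost, the directed information of the BSSC falls short of its
maximum by exactly the divergence of the output from a symmetric Markov
chain. This gives the feedback capacity with and without cost. For
$\alpha+\beta\neq1$, an encoder with one private bit of memory produces
that chain without feedback at every cost where the two capacities agree,
and the mean value theorem shows that the optimal cost is among them.

\end{document}
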